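# THE EXACT ENDPOINT-ERROR THRESHOLD OF RIEMANNIAN FRANK–WOLFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far a Frank–Wolfe iterate may be displaced from its exact geodesic update without losing convergence. A recent certified method admits errors of order $\eta^2d^2$, where $\eta$ is the step size and $d$ the distance to the oracle target. We show that, with an exact oracle, the correct order is $\eta d^2$ and the critical coefficient is the scaling constant $\sigma$ of the feasible set. For $\lambda<\sigma$, feasible errors up to $\lambda\eta d^2$ preserve the $O(1/k)$ rate under a suitable open-loop schedule. Our main result is a converse that holds set by set. Take any convex body of dimension at least two on which logarithms are smooth and squared distances are strongly convex, and any $\lambda>\sigma$. We construct a smooth strongly convex objective and a starting point from which such errors keep the objective gap above a constant, for all sufficiently small step sizes. On rotation balls of radius below $\pi/2$, every fixed fraction less than one of the feasibility budget is safe, so no separate progress test is needed. This fails on every hyperbolic ball, where the critical fraction is asymptotic to $0.6627\ldots/\rho$ for large radius $\rho$.

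## 1 INTRODUCTION

We consider Riemannian Frank–Wolfe when its updates are computed only approximately. At each iteration the method minimizes a linear model over the feasible set and travels a fraction $\eta$ of the geodesic to the minimizer (Weber & Sra, 2023). An implementation lands near the intended point, and the discrepancy threatens both feasibility and descent.

Anonymous (2026) treats the two threats with two tolerances. On an $\alpha$-strongly convex set, an error within the *geometric budget* $\alpha\eta(1-\eta)d^2$ cannot leave the set. To retain convergence, that paper also imposes a *progress tolerance* $c\eta^2d^2$, which at iteration $k$ is smaller by a factor of order $k$. The second test binds on almost every reported iteration and rejects many feasible proposals. Relaxing it is left as future work.

Other robustness results perturb the information given to the method. They cover additive and multiplicative oracle errors (Jaggi, 2013; Lacoste-Julien & Jaggi, 2013) and inexact gradients (Freund & Grigas, 2016; Hu, 2026). In all of them the iterate stays on the chord to a feasible target. Recent lower bounds on strongly convex sets concern the speed of exact methods (Halbey et al., 2026; Grimmer & Liu, 2026). Scaling inequalities serve as sufficient conditions for fast rates (Garber & Hazan, 2015; Scieur et al., 2026).

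The closest construction is that of Bolte et al. (2022), building on Bolte & Pauwels (2022). They design planar convex objectives from polygons so that exact Frank–Wolfe iterates oscillate while their values converge. We borrow the idea of drawing the trajectory first and fitting the objective afterwards. Here, however, the feasible set is given, the dimension is arbitrary, and the values must fail to converge.

This leads to the following question.

*What is the largest endpoint tolerance under which Frank–Wolfe converges for every smooth convex objective on a given set?*

**Contributions.** First, we show that a tolerance linear in $\eta$ is safe if errors can cancel at most a fixed fraction of the first-order descent (Section 3). In an explicit error model, and with a modified step rule, this lowers the sufficient precision from the $4\log_2(1/\varepsilon)+O(1)$ bits of Anonymous (2026, Theorem D.5) to $\log_2(1/\varepsilon)+O(1)$.

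Second, we prove the matching lower bound (Section 4). If the tolerance permits first-order ascent at a single point, for a single gradient direction and all its targets, then there is a smooth strongly convex objective on which small-step runs can be kept away from the optimum forever. An amortized analysis therefore cannot justify a larger tolerance.

Third, we evaluate the threshold on geodesic balls (Section 5). On $\mathrm{SO}(3)$ it coincides with the geometric budget. In hyperbolic space it is strictly smaller, by a factor that is unbounded in the radius.

The results concern exact oracles and worst-case errors, and they do not classify the critical coefficient itself. Appendix A contains the proofs.

## 2 Setting and geometry

Let $\mathcal M$ be a complete Riemannian manifold of dimension at least two. We minimize $F$ over a nonempty set $\mathcal C\subset\mathcal M$ of diameter $D$.

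**Assumption 2.1 (convex body).** $\mathcal C$ is compact and is the closure of its interior. Two points of $\mathcal C$ have exactly one minimizing geodesic between them, and it stays in $\mathcal C$. The map $(x,y)\mapsto\operatorname{Log}_xy$ is smooth near $\mathcal C\times\mathcal C$.

This assumption is in force throughout. The next one is needed only to build objectives.

**Assumption 2.2 (convex squared distances).** For every $x\in\mathcal C$, the Hessian of $d^2(x,\cdot)$ is positive definite on $\mathcal C$.

Both hold for all convex bodies in Euclidean spaces and Hadamard manifolds. They also hold for balls of radius below $\pi/2$ in $\mathrm{SO}(3)$, with the rotation angle as distance. There the Hessian of $\frac12d^2(x,\cdot)$ at distance $\ell<\pi$ has eigenvalues $1$ and $\frac\ell2\cot\frac\ell2$.

Objectives are $C^1$ near $\mathcal C$, geodesically convex, and $L$-smooth with $L>0$:
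$$0\le F(y)-F(x)-\langle\operatorname{grad}F(x),\operatorname{Log}_xy\rangle\le\tfrac L2d^2(x,y),\qquad x,y\in\mathcal C.$$
Following Scieur et al. (2026), $\mathcal C$ is *$\alpha$-strongly convex* if it contains the ball of radius $\alpha\eta(1-\eta)d^2(x,q)$ about $\operatorname{Exp}_x(\eta\operatorname{Log}_xq)$ for all $x,q\in\mathcal C$ and $\eta\in[0,1]$.

**Definition 2.3 (targets and scaling constant).** For $x\in\mathcal C$ and $p\in T_x\mathcal M$, put
$$H_x(p):=\max_{q\in\mathcal C}\langle p,\operatorname{Log}_xq\rangle .$$
A maximizer is a *target* of $(x,p)$. The *scaling constant* is
$$\sigma(\mathcal C):=\inf\Big\{\frac{H_x(p)}{d^2(x,q)}:\ x\in\mathcal C,\ \|p\|=1,\ q\ne x\text{ a target of }(x,p)\Big\}.$$

In Euclidean space, $\sigma(\mathcal C)$ is the best strong-convexity modulus of $\mathcal C$ (Goncharov & Ivanov, 2017).

**Definition 2.4 (inexact run).** Let $\omega:\mathcal C\times\mathcal C\to[0,\infty)$ be continuous. An *$\omega$-run* is a sequence $x_k\in\mathcal C$ with steps $\eta_k\in(0,1]$ and targets $q_k$ of $(x_k,-\operatorname{grad}F(x_k))$ such that
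$$e_k:=d\big(x_{k+1},\operatorname{Exp}_{x_k}(\eta_k\operatorname{Log}_{x_k}q_k)\big)\le\eta_k\,\omega(x_k,q_k).$$
The run stops if the gradient vanishes.

Write $d_k:=d(x_k,q_k)$, $h_k:=F(x_k)-\min_{\mathcal C}F$, and $g_k:=H_{x_k}(-\operatorname{grad}F(x_k))$. Convexity gives $g_k\ge h_k$.

## 3 Convergence below the threshold

By smoothness and compactness, there is $c_0\ge0$ with $\|D_y\operatorname{Log}_x\|\le1+c_0d(x,y)$ on $\mathcal C\times\mathcal C$. Put $G:=\max_{\mathcal C}\|\operatorname{grad}F\|$ and $B:=2(L+c_0G)$.

**Theorem 3.1 (a linear tolerance suffices).** *Suppose that, for some $\theta\in[0,1)$,*
$$\omega(x,q)\le\theta H_x(p)\quad\text{for all }x\in\mathcal C,\text{ all unit }p,\text{ and all targets }q\text{ of }(x,p).\tag{1}$$
*Then every $\omega$-run has the following properties.*

*(i) Descent.* $h_{k+1}\le h_k-(1-\theta)\eta_kg_k+B\eta_k^2d_k^2$.

*(ii) Sublinear rate. If $\eta_k=a/(k+k_0)$ with $k_0\ge a>1/(1-\theta)$, then*
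$$h_k\le\frac1{k+k_0}\max\Big\{k_0h_0,\ \frac{a^2BD^2}{a(1-\theta)-1}\Big\}.$$

*(iii) Linear rate. If $\|\operatorname{grad}F\|\ge\nu>0$ on $\mathcal C$ and $\eta_k\equiv\eta\le(1-\theta)\sigma(\mathcal C)\nu/(2B)$, then $h_k\le(1-(1-\theta)\eta/2)^kh_0$.*

The error is charged to the gap $g_k$, as in the analysis of multiplicative oracle errors by Lacoste-Julien & Jaggi (2013). For $\omega=\lambda d^2$ with $\lambda<\sigma(\mathcal C)$, condition (1) holds with $\theta=\lambda/\sigma(\mathcal C)$. A linear tolerance also leaves room for a larger rounding error, provided that $\eta_kd_k^2$ is kept from becoming too small.

**Corollary 3.2 (rounding errors of the order of the accuracy).** *Let $\mathcal C$ be $\alpha$-strongly convex, let $0<\lambda\le\alpha$ with $\theta:=\lambda/\sigma(\mathcal C)<1$, and let $\varepsilon>0$. Put*
$$a:=\frac4{1-\theta},\qquad c:=\frac{1-\theta}{8B},\qquad\hat\eta_k:=\max\Big\{\frac a{k+4a},\frac{c\varepsilon}{d_k^2}\Big\}.$$
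*At each iteration take one of the following steps, at least one of which is available:*

- *a full step $x_{k+1}=q_k$, if $d_k^2\le4c\varepsilon$;*
- *a step $\eta_k\in[\hat\eta_k,2\hat\eta_k]$ with $\eta_k\le\frac12$, computed with error $e_k\le\frac\lambda2\eta_k^2d_k^2+u$.*

*If $u\le\lambda c\varepsilon/4$, then all iterates are feasible, and an $\varepsilon$-accurate iterate is reached within $O(1/\varepsilon)$ iterations.*

Under its rounding model, the chart-Euler enclosure of Anonymous (2026, Proposition D.2) has this form. The number of sub-steps is fixed and $u=O(2^{-b})$ at $b$ mantissa bits. The condition on $u$ then reads $b\ge\log_2(1/\varepsilon)+O(1)$.

## 4 Cycling above the threshold

When (1) fails for $\theta=1$, a single step can go uphill. This need not obviously prevent convergence. If $\omega<d$, no error can cancel the motion toward the target, so the iterate keeps moving and later steps might recover the loss. **Our main result** shows that, for a suitable objective, they never do.

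**Theorem 4.1 (one ascent direction forces a cycle).** *Let Assumptions 2.1 and 2.2 hold. Suppose that for some $\bar x\in\mathcal C$ and some unit $\bar p$,*
$$\omega(\bar x,q)>H_{\bar x}(\bar p)\quad\text{for every target }q\text{ of }(\bar x,\bar p).\tag{2}$$
*Then there are a $C^\infty$ geodesically strongly convex objective $F$, a point $x_0$, and constants $\bar\eta,h_*>0$ with the following property. For every rule that selects steps in $(0,\bar\eta]$, adaptive or not, and every rule that selects exact targets, there is an $\omega$-run from $x_0$ with*
$$x_k\in\operatorname{int}\mathcal C,\qquad e_k\le\eta_k(1-\eta_k)\,\omega(x_k,q_k),\qquad h_k\ge h_*\qquad\text{for all }k.$$
*The same holds for the short step $\eta_k=\min\{1,g_k/(Ld_k^2)\}$ with any valid smoothness constant $L$.*

One objective serves for all these rules. They include $2/(k+k_0)$ for every large $k_0$ and every small constant step. The floor $h_*$ does not shrink with the step size. Since the iterates are interior, a membership test accepts all of them.

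The objective is a soft maximum of affine functions in normal coordinates, plus a squared distance. Exact steps descend along a polygon, on which the gradient turns away from the bad direction and finally returns to it. Admissible errors then carry the iterate uphill to the start of the polygon.

**Corollary 4.2 (exact threshold).** *Let Assumptions 2.1 and 2.2 hold, and let $\omega(x,q)=\varphi(d(x,q))$ with $\varphi\ge0$ continuous and nondecreasing. Let $\Theta\in[0,\infty]$ be the infimum of all $\theta\ge0$ satisfying (1). If $\Theta<1$, Theorem 3.1 applies. If $\Theta>1$, Theorem 4.1 applies. In particular, the critical coefficient for the tolerance $\lambda\eta(1-\eta)d^2$ is $\lambda=\sigma(\mathcal C)$.*

Thus a Euclidean convex body tolerates errors $\lambda\eta(1-\eta)d^2$ for some $\lambda>0$ if and only if it is strongly convex, even when feasibility is enforced separately.

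## 5 The threshold on geodesic balls

**Rotation balls.** Let $\mathcal C_\rho\subset\mathrm{SO}(3)$ be a ball of radius $\rho<\pi/2$. Anonymous (2026, Proposition 5.2) computes its sharp modulus $\alpha_\rho=\frac14\cot(\rho/2)$. That proposition also computes $\Delta_\rho(\eta,\ell)$, the least distance to the boundary at parameter $\eta$ among chords of length $\ell$. It satisfies $\Delta_\rho(\eta,\ell)\ge\alpha_\rho\eta(1-\eta)\ell^2$ and is the largest feasibility tolerance depending only on $(\rho,\eta,\ell)$.

**Proposition 5.1 (no progress test is needed on rotation balls).** *We have $\sigma(\mathcal C_\rho)=\alpha_\rho$. For every $\theta\in[0,1)$, errors $e_k\le\theta\Delta_\rho(\eta_k,d_k)$ preserve feasibility and all conclusions of Theorem 3.1.*

**Hyperbolic balls.** In negative curvature, an error can be certified as feasible and still prevent convergence.

**Proposition 5.2 (the geometric budget is unsafe on hyperbolic balls).** *Let $\mathcal C$ be a ball of radius $\rho>0$ in $\mathbb H^n$, $n\ge2$, with curvature $-1$. Its sharp modulus is $\alpha=1/(2\rho)$. The ratio $\theta_\rho:=\sigma(\mathcal C)/\alpha$ satisfies*
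$$0<\theta_\rho<1\quad\text{for every }\rho,\qquad\lim_{\rho\to\infty}\rho\,\theta_\rho=\max_{s>0}\frac s{\cosh s}=0.6627\ldots$$

By Corollary 4.2, a fraction of the geometric budget below $\theta_\rho$ preserves the rates, whereas a fraction above $\theta_\rho$ admits a nonconvergent run. No positive fraction is safe on all hyperbolic balls.

## 6 Conclusion and limitations

With an exact oracle, the quadratic progress tolerance can be enlarged to $\lambda\eta(1-\eta)d^2$ for every $\lambda<\sigma(\mathcal C)$. Under Assumption 2.2, no $\lambda>\sigma(\mathcal C)$ is safe. The lower bound uses adversarial errors, a chosen starting point, and an objective that may be very ill-conditioned. It does not cover exact line search or schedules with large initial steps. The critical case $\lambda=\sigma(\mathcal C)$ and the threshold for inexact oracles are not settled here.

## A PROOFS

Section A.1 proves the upper bounds. Sections A.2 and A.3 build the cycle in one tangent space, and Section A.4 transfers it to the manifold. Section A.5 treats balls.

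### A.1 Proofs of Theorem 3.1 and Corollary 3.2

We use the usual Frank–Wolfe induction. Write $j=k+k_0$ and suppose that
$$h_{k+1}\le(1-b/j)h_k+Q/j^2,\qquad k_0\ge b>1.\tag{3}$$
Then $h_k\le A/j$ with $A:=\max\{k_0h_0,Q/(b-1)\}$. Indeed, $h_k\le A/j$ implies $h_{k+1}\le A(j-1)/j^2\le A/(j+1)$.

*Proof of Theorem 3.1.* Put $\nabla:=\operatorname{grad}F(x_k)$. By (1), $\|\nabla\|e_k\le\theta\eta_kg_k$. Since $g_k\le\|\nabla\|d_k$, also $e_k\le\eta_kd_k$. The geodesic from the exact endpoint to $x_{k+1}$ lies in $\mathcal C$ and within distance $2\eta_kd_k$ of $x_k$. Integrating the differential of the logarithm along it gives
$$\|\operatorname{Log}_{x_k}x_{k+1}-\eta_k\operatorname{Log}_{x_k}q_k\|\le(1+2c_0\eta_kd_k)e_k .$$
Smoothness at $x_k$ now yields
$$h_{k+1}\le h_k-\eta_kg_k+\|\nabla\|e_k+2c_0G\eta_k^2d_k^2+2L\eta_k^2d_k^2,$$
which proves (i). Part (ii) follows from $g_k\ge h_k$ and (3), with $b=a(1-\theta)$ and $Q=a^2BD^2$. In (iii) we have $g_k\ge\sigma(\mathcal C)\nu d_k^2$, so the last term of (i) is at most $(1-\theta)\eta g_k/2$. □

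*Proof of Corollary 3.2.* If $d_k^2>4c\varepsilon$, then $\hat\eta_k\le\frac14$, so a partial step is available. A partial step has $\eta_kd_k^2\ge c\varepsilon$, and hence
$$e_k\le\tfrac\lambda4\eta_kd_k^2+\tfrac\lambda4\eta_kd_k^2\le\lambda\eta_k(1-\eta_k)d_k^2.$$
A full step has no error. All iterates are therefore feasible, and Theorem 3.1(i) applies.

Suppose that $h_k>\varepsilon$, and put $j=k+4a$. If $\eta_kd_k^2\le4c\varepsilon$, then $B\eta_k^2d_k^2\le(1-\theta)\eta_kh_k/2$. Otherwise the step is partial and $\hat\eta_k=a/j$, so $B\eta_k^2d_k^2\le4a^2BD^2/j^2$. In both cases $\eta_k\ge a/j$. Thus (3) holds with $b=2$ and $Q=4a^2BD^2$ until the first $\varepsilon$-accurate iterate. □

### A.2 A closed polygon

Let $K$ be a compact convex subset of a Euclidean space of dimension at least two, with $\overline B(0,r)\subseteq K\subseteq\overline B(0,R)$ and $r>0$. Let $H$ be its support function, and put
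$$V(p):=\partial H(p)=\arg\max_{v\in K}\langle p,v\rangle.$$
Call $p$ *regular* if $V(p)$ is a single point. Almost every $p$ is regular.

Write $p\rhd p'$ if $\langle p,v\rangle>0$ for all $v\in V(p')$. For $v\in V(p')$ we have $\langle p,v\rangle\ge r\|p'\|-R\|p-p'\|$. Hence the consecutive nodes of a sufficiently fine subdivision of any segment avoiding $0$ are related by $\rhd$.

Fix a regular unit vector $p_0$ with $V(p_0)=\{v_0\}$, and a number $\varrho>H(p_0)$. Let $W$ be the open ball of radius $\varrho$ about $v_0$, and let $\Gamma:=\{tw:t>0,\ w\in W\}$, an open cone. The elements of $W$ will be the velocities that errors can produce when the negative gradient points along $p_0$.

**Lemma A.1 (polygon).** *There are regular vectors $p_1,\dots,p_m$ with $p_m=p_0$, and points $P_1,\dots,P_m,T$, with the following properties. Writing $V(p_i)=\{v_i\}$, we have $P_{i+1}=P_i+t_iv_i$ with $t_i>0$ for $1\le i<m$, and*

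*(a) $p_i\rhd p_{i+1}$ for $0\le i<m$;*

*(b) $\langle p_i,P_j-P_{i+1}\rangle>0$ for $i\ge0$ and $i+2\le j\le m$;*

*(c) $\langle p_i,T-P_{i+1}\rangle>0$ for $1\le i<m$, whereas $\langle p_0,T-P_1\rangle<0$;*

*(d) $T-P_m\in\Gamma$ and $P_1-T\in\Gamma$.*

Condition (b) places the rest of the path in a half-space at each vertex. It is modelled on the self-contractedness of convex gradient orbits (Daniilidis et al., 2010).

*Proof.* We first obtain (a)–(d) with some $v_i\in V(p_i)$, without requiring regularity. Put $e:=-p_0$, and call $\langle e,\cdot\rangle$ the *height*.

*(1) Directions.* The height of $v_0$ is $-H(p_0)\in(-\varrho,0)$. So $W$ contains a vector $w$ of positive height that is not collinear with $v_0$. The segment $[v_0,w]$ contains a nonzero $u\in W$ of height zero.

Choose $c>0$ with $-cu\in\partial K$, and $a\ne0$ with $-cu\in V(a)$. For every real $s$,
$$H(a+se)\ge\langle a+se,-cu\rangle=H(a)>0.$$
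Replace $a$ by $a+se$ for the largest $s$ that gives equality. Then still $-cu\in V(a)$. Moreover, for $s>0$ and $v\in V(a+se)$,
$$s\langle e,v\rangle=H(a+se)-\langle a,v\rangle\ge H(a+se)-H(a)>0.\tag{4}$$

Put $a':=w/\|w\|+v_0/\|v_0\|$. It has positive inner product with both $w$ and $v_0$, so $a'\rhd p_0$. The segments $[-e,a]$ and $[a,e]$ avoid $0$, because $\langle a,u\rangle\neq0=\langle e,u\rangle$. The segment $[e,a']$ avoids $0$ because $\langle\cdot,w\rangle>0$ on it. Subdividing the three segments finely gives nodes
$$p_0=-e,\ \dots,\ p_I=a,\ \dots,\ p_J=e,\ \dots,\ p_{m-1}=a',$$
which, together with $p_m:=p_0$, satisfy (a). Take $v_I:=-cu$, and any $v_i\in V(p_i)$ for the other indices. Since $\langle p_0,v_I\rangle=0$, we have $I\ge2$. Three facts follow from the construction:

- $\langle p_i,v_I\rangle>0$ for $1\le i\le I$;
- $v_i$ has positive height for $I<i\le J$, by (4) and $H(e)>0$;
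- $\langle p_i,w\rangle>0$ for $J\le i<m$.

*(2) Lengths.* We place the vertices backwards using the following rule. Since $\langle p_{i-1},v_i\rangle>0$, a large $t_i$ makes $P_i:=P_{i+1}-t_iv_i$ satisfy $\langle p_{i-1},X-P_i\rangle>0$ for all $X$ in any given finite set.

Start at $P_m:=0$ and place $P_{m-1},\dots,P_{J+1}$, applying the rule to all points already placed. Next put $T:=P_m+tw$, with $t>0$ so large that $T$ is higher than $P_{J+1},\dots,P_m$. By the third fact, (c) holds for $i\ge J$.

Continue with $P_J,\dots,P_{I+1}$, now counting $T$ among the placed points. This gives (b) and (c) for all $i\ge I$. By the second fact, these new vertices are lower than $P_{J+1}$. Fix a level $z$ strictly below $T$ and strictly above $P_{I+1},\dots,P_m$.

Separately, starting from a provisional position of $P_I$, use the rule to build a path $P_1,\dots,P_I$ that satisfies (b) for $j\le I$. By (b) with $i=0$, the vertex $P_1$ is strictly its highest. Dilate this path so that $P_1$ is higher than $P_I$ by exactly $z-\langle e,P_{I+1}\rangle$. Then translate it so that $P_I=P_{I+1}-t_Iv_I$.

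Since $v_I$ is horizontal, $P_1$ has height $z$ for every $t_I$. This gives (b) and (c) for $i=0$. For $1\le i<I$ and $X\in\{P_{I+1},\dots,P_m,T\}$, as $t_I\to\infty$,
$$\langle p_i,X-P_{i+1}\rangle=t_I\langle p_i,v_I\rangle+O(1),\qquad P_1-T=t_Icu+O(1).$$
A large $t_I$ therefore gives the remaining cases of (b) and (c), and also $P_1-T\in\Gamma$. Finally, $T-P_m=tw\in\Gamma$.

*(3) Regularity.* The subdifferential of a finite convex function at a point is the convex hull of the limits of its gradients at nearby points of differentiability (Rockafellar, 1970, Theorem 25.6). Hence, for $1\le i<m$, we can write $v_i=\sum_l\mu_lv^l$ as a finite convex combination with positive weights. Each $v^l\in V(p_i)$ is a limit of $\nabla H(p)$ along regular $p\to p_i$.

Choose regular $p^l$ within $\delta$ of $p_i$, with $\nabla H(p^l)$ within $\delta$ of $v^l$. Replace edge $i$ by a *block* consisting of $N$ repetitions of the edges $(t_i\mu_l/N)\nabla H(p^l)$, labelled by the vectors $p^l$. Keep $P_1$ and $T$ fixed, and regard $p_0$ and $p_m$ as blocks $0$ and $m$. As $\delta\to0$ and $N\to\infty$, the vertices of block $i$ lie within $o(1)$ of $[P_i,P_{i+1}]$, and the last vertex tends to $P_m$. Thus (d) persists, and (c) for $i=0$ is unchanged.

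Let $p'$ be a label in block $i<m$, and let $P'$ be the end of its edge, with $P'=P_1$ if $i=0$. The functional $\langle p_i,\cdot\rangle$ is positive on the compact set $V(p_i)\cup V(p_{i+1})$. So, for small $\delta$, the label $p'$ pairs positively with every velocity of blocks $i$ and $i+1$. This proves (a), and it proves (b) for later vertices in these two blocks.

Now let $X$ be a vertex of a later block, or let $X=T$ with $i\ge1$. Since $\langle p_i,v_i\rangle>0$,
$$\langle p',X-P'\rangle\ge\langle p_i,X-P_{i+1}\rangle-o(1).$$
By (b) and (c) for the original polygon, the right side is eventually positive, uniformly in $X$ and $P'$. □

### A.3 A polyhedral objective

For a convex piecewise-affine function $f$, define the Frank–Wolfe field
$$\Phi(y):=\operatorname{conv}\bigcup_{p\in-\partial f(y)}V(p).$$
It is bounded and upper semicontinuous, with nonempty compact convex values. Extend the polygon of Lemma A.1 by $P_0:=P_1-t_0v_0$ and $P_{m+1}:=P_m+t_mv_0$, and put $t_*:=t_0+\dots+t_m$. Let $\gamma:[0,t_*]\to[P_0,P_1]\cup\dots\cup[P_m,P_{m+1}]$ traverse edge $i$ with velocity $v_i$. The *return edges* $[P_{m+1},T]$ and $[T,P_0]$ close the polygon.

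**Lemma A.2 (objective).** *There are a convex piecewise-affine $f$ and $t_0,t_m>0$ such that:*

*(i) $\gamma$ is the only solution of $\dot y\in\Phi(y)$, $y(0)=P_0$, on each interval $[0,t']\subseteq[0,t_*]$;*

*(ii) $T-P_{m+1}$ and $P_0-T$ lie in $\Gamma$, and $-\partial f$ consists of positive multiples of $p_0$ on an open set $U$ containing the return edges;*

*(iii) $0\notin\partial f$ on the closed polygon.*

*Proof.* Put $b_m:=p_0$ and $f_m(y):=-\langle b_m,y\rangle$. For $i=m-1,\dots,0$ in turn, choose a large $c_i>0$ and put
$$b_i:=c_ip_i,\qquad f_i(y):=f_{i+1}(P_{i+1})-\langle b_i,y-P_{i+1}\rangle .$$
Thus $f_i$ agrees with $f_{i+1}$ at $P_{i+1}$. As $c_i\to\infty$, conditions (b) and (c) give the following limits.

- At $P_{i+2},\dots,P_m$, the value of $f_i$ tends to $-\infty$.
- If $i\ge1$, it tends to $-\infty$ at $T$. It tends to $+\infty$ at $P_i$, because $\langle p_i,v_i\rangle>0$.
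- If $i=0$, it tends to $+\infty$ at $T$.

By backward induction we can choose the $c_i$ so that, in $f:=\max_if_i$, exactly $f_i$ and $f_{i+1}$ are active at $P_{i+1}$ for $0\le i<m$, and
$$f_0(T)>f_m(T)>f_i(T)\qquad(1\le i<m).\tag{5}$$
By (a), we can also require $\langle b_i-b_{i+1},v_{i+1}\rangle>0$. Monotonicity of $V=\partial H$ and regularity of $b_{i+1}$ then give
$$\langle b_i-b_{i+1},v\rangle\ge\langle b_i-b_{i+1},v_{i+1}\rangle>0\quad\text{for }p\in[b_i,b_{i+1}],\ v\in V(p).\tag{6}$$

For small $t_0,t_m$, inequality (6) shows that only $f_0$ is active at $P_0$ and only $f_m$ at $P_{m+1}$. Because the pieces are affine, only $f_i$ is active on the open edge $(P_i,P_{i+1})$. Hence $\Phi=\{v_i\}$ near each point of that edge, and $\Phi=\{v_0\}$ near $P_0$.

Near $P_{i+1}$, for $0\le i<m$, we have $-\partial f\subseteq[b_i,b_{i+1}]$. By (6), $f_{i+1}-f_i$ increases strictly along every solution there. A solution that reaches $P_{i+1}$ therefore enters at once the region where only $f_{i+1}$ is active, and it continues with velocity $v_{i+1}$. This proves (i).

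For (ii), the cone conditions follow from (d) when $t_0,t_m$ are small. Take
$$U:=\Big\{\max(f_0,f_m)>\max_{1\le i<m}f_i\Big\}.$$
By (5), $f_m$ exceeds all the middle pieces at both ends of $[P_{m+1},T]$, and $f_0$ does so at both ends of $[T,P_0]$. So $U$ contains both return edges.

For (iii), only the vertices $P_1,\dots,P_m$ remain to be checked. If $0\in[b_i,b_{i+1}]$, then (6) would apply to $v=0\in V(0)$, which is impossible. □

**Lemma A.3 (tracking).** *For every $\zeta>0$ there is $\delta>0$ with the following property. Let $y$ be a Lipschitz curve on $[0,t']\subseteq[0,t_*]$ with $\|y(0)-P_0\|\le\delta$, and suppose that $(y(t),\dot y(t))$ is within $\delta$ of the graph of $\Phi$ for almost every $t$. Then $\|y(t)-\gamma(t)\|\le\zeta/2$ on $[0,t']$.*

*Proof.* Otherwise take counterexamples with $\delta\to0$. They are uniformly Lipschitz, so along a subsequence the intervals converge and the curves converge uniformly. For a bounded upper semicontinuous field with compact convex values, a uniform limit of such approximate solutions is a solution (Aubin & Cellina, 1984, Chapter 1, Section 4). The limit starts at $P_0$ and differs from $\gamma$, contrary to Lemma A.2(i). □

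### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.*

*(1) Base point.* Limits of targets are targets, so (2) is an open condition on $(\bar x,\bar p)$. It therefore holds at some pair $(x_*,p_0)$, where $x_*$ is interior and $p_0$ is a regular unit vector for
$$K:=\operatorname{conv}Y(\mathcal C),\qquad Y:=\operatorname{Log}_{x_*}.$$
The set $K$ has $0$ in its interior, and its support function is $H=H_{x_*}$. The target $q_*$ of $(x_*,p_0)$ is unique, and $Y(q_*)=v_0$. Choose $\varrho$ with $H(p_0)<\varrho<\omega(x_*,q_*)$, and apply Lemmas A.1 and A.2.

Let $\mathcal N$ and $\mathcal N'$ be the closed $\zeta$-neighbourhoods of the closed polygon and of the return edges, respectively. Fix $\zeta$ so small that $0\notin\partial f$ on $\mathcal N$, that $\mathcal N'\subset U$, and that $T-y\in\Gamma$ whenever $\|y-P_{m+1}\|\le\zeta$. Take $\delta\le\zeta$ from Lemma A.3.

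*(2) Objective.* For $\tau,\beta>0$, define
$$f^\beta:=\frac1\beta\log\sum_{i=0}^m e^{\beta f_i},\qquad F(x):=\tau f^\beta\big(Y(x)/\tau\big)+\frac\Lambda2d^2(x_*,x).$$
The Hessian of the first term of $F$ in a direction $\xi$ is
$$\tau^{-1}\nabla^2f^\beta[DY\xi,DY\xi]+\langle\nabla f^\beta,\operatorname{Hess}Y[\xi,\xi]\rangle .$$
Here $\nabla^2f^\beta\succeq0$ and $\|\nabla f^\beta\|\le\max_i\|b_i\|$. So this Hessian is bounded below on $\mathcal C$, uniformly in $\tau$ and $\beta$. By Assumption 2.2, one fixed $\Lambda$ makes $F$ strongly convex for all $\tau,\beta$.

*(3) One step.* Use the coordinate $y:=Y(x)/\tau$ and the rescaled step $s:=\eta/\tau$. Below, $o(1)$ refers to $\max\{\tau,1/\beta,s\}\to0$. It is uniform in $y\in\mathcal N$ and in the choice of target. For small $\tau$, every point with coordinate in $\mathcal N$ is interior to $\mathcal C$.

A target $q$ at $x$ maximizes $\langle p,DY(x)\operatorname{Log}_xq\rangle$, where
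$$p:=-\nabla f^\beta(y)-\Lambda\tau y.$$
The convex functions $f^\beta$ tend uniformly to $f$, and $DY(x)\operatorname{Log}_xq=Y(q)+o(1)$ uniformly in $q\in\mathcal C$. Hence every limit point of $(y,p,q)$ satisfies $p\in-\partial f(y)$ and $Y(q)\in V(p)$. By compactness and a Taylor expansion in $\eta$, we obtain three facts for small parameters.

- The vector $p$ is nonzero, so $\operatorname{grad}F(x)\ne0$.
- The exact endpoint has coordinate $y+s(Y(q)+o(1))$, and $(y,Y(q))$ is within $o(1)$ of the graph of $\Phi$.
- If $y\in\mathcal N'$, then $d(q,q_*)=o(1)$.

Let $y\in\mathcal N'$ and $w\in W$. The metric in normal coordinates tends to the Euclidean one at $x_*$. So the distance from the exact endpoint to the point with coordinate $y+sw$ is at most
$$\eta\big(\|w-v_0\|+o(1)\big)\le\eta\big(\varrho+o(1)\big)\le\eta(1-\eta)\,\omega(x,q).\tag{7}$$
Fix $\tau,\bar s,\beta_0>0$ so that these estimates are accurate enough for the next paragraph whenever $s\le\bar s$ and $\beta\ge\beta_0$. Put $\bar\eta:=\tau\bar s$, which does not depend on $\beta$.

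*(4) The run.* Start at coordinate $P_0$, and let step $k$ last for time $s_k=\eta_k/\tau$. We alternate two phases.

An *exact phase* starts within $\delta$ of $P_0$ and makes no errors. While the nodes lie in $\mathcal N$, their linear interpolation through the next node satisfies the hypothesis of Lemma A.3, up to time $t_*$. By induction it stays within $\zeta/2$ of $\gamma$, and the nodes remain in $\mathcal N$. The phase ends at the first node $y$ reached after time at least $t_*$. Since steps are short, $\|y-P_{m+1}\|\le\zeta$.

A *return phase* starts at this node $y$. Both $T-y$ and $P_0-T$ lie in $\Gamma$. So the path from $y$ to $T$ to $P_0$ can be traversed with two constant velocities from $W$, and it lies in $\mathcal N'$. Continue it beyond $P_0$ with velocity $v_0\in W$. Place the iterates on this curve at the elapsed times. Each increment is $s_k$ times an average of velocities, and this average lies in the convex set $W$. By (7), the required error is admissible. The phase ends at the first node at or beyond $P_0$. That node is within $\bar s\|v_0\|\le\delta$ of $P_0$, so a new exact phase can begin.

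If $\sum\eta_k=\infty$, the run completes infinitely many loops. Otherwise it remains in one phase forever. In either case all iterates lie in the compact set $\operatorname{Exp}_{x_*}(\tau\mathcal N)\subset\operatorname{int}\mathcal C$. The gradient does not vanish there, so this set contains no minimizer of $F$ over $\mathcal C$. The objective gap on it is therefore at least some $h_*>0$.

*(5) Short steps.* On this compact set, the distance to any target is at least some $d_{\min}>0$ independent of $\beta$, because $\operatorname{Log}_x\mathcal C$ contains a ball of fixed radius about $0$. The gradient bound $G$ is also bounded independently of $\beta$. A short step is at most $G/(Ld_{\min})$.

Since exactly $f_0$ and $f_1$ are active at $P_1$,
$$\beta^{-1}\nabla^2f^\beta(P_1)\to\tfrac14(b_0-b_1)(b_0-b_1)^\top\qquad(\beta\to\infty),$$
and $b_0\ne b_1$ by (6). Thus the least valid $L$ tends to infinity with $\beta$. Fixing $\beta$ large enough makes every short step on this set at most $\bar\eta$. □

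*Proof of Corollary 4.2.* Only the case $\Theta>1$ needs an argument. There are $x$, a unit $p$, and a target with logarithm $v$ such that $\varphi(\|v\|)>H_x(p)$. For $t>0$, let $v_t$ be the logarithm of any target of $(x,p+tv)$. Then
$$t\langle v,v_t-v\rangle\ge\langle p,v-v_t\rangle\ge0,$$
so $\|v_t\|\ge\|v\|$. By monotonicity of $\varphi$ and continuity of $H_x$, the normalization of $p+tv$ satisfies (2) for small $t$. □

### A.5 Proofs of Propositions 5.1 and 5.2

We start with the adjoint identity from the proof of Anonymous (2026, Theorem 5.1(ii)). Let $\mathcal C$ be one of the two balls, let $q$ be a target of $(x,p)$ with $\|p\|=1$, and put $\ell:=d(x,q)$. The gradient $\xi:=(D_q\operatorname{Log}_x)^*p$ of the oracle objective at $q$ is nonzero. Hence $q$ is a boundary point and $\xi=\|\xi\|n_q$, where $n_q$ is the outward unit normal. Since $D_q\operatorname{Log}_x[\operatorname{Log}_qx]=-\operatorname{Log}_xq$,
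$$H_x(p)=\|\xi\|\,\langle-n_q,\operatorname{Log}_qx\rangle.\tag{8}$$
The singular values of $D_q\operatorname{Log}_x$ are $1$ and $(\ell/2)/\sin(\ell/2)$ on $\mathrm{SO}(3)$. They are $1$ and $\ell/\sinh\ell$ on $\mathbb H^n$.

*Proof of Proposition 5.1.* Put $\varphi(\ell):=\ell\cot(\rho/2)\tan(\ell/4)\ge\alpha_\rho\ell^2$. The spherical law of cosines gives $\langle-n_q,\operatorname{Log}_qx\rangle\ge\varphi(\ell)$, with equality for $x\in\partial\mathcal C_\rho$ (Anonymous, 2026, Proposition A.19(i)). By (8), $H_x(p)\ge\varphi(\ell)$. Hence $\sigma(\mathcal C_\rho)\ge\alpha_\rho$, and $\omega=\theta\varphi(d)$ satisfies (1).

The value $\Delta_\rho(\eta,\ell)$ is attained along chords with both ends on the boundary (Anonymous, 2026, Proposition 5.2(ii)). Distance to the centre is convex on the ball, so $\Delta_\rho(\cdot,\ell)$ is concave. It vanishes at $0$ with slope $\varphi(\ell)$. Thus $\Delta_\rho(\eta,\ell)\le\eta\varphi(\ell)$, and the stated errors produce a feasible $\omega$-run.

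For the upper bound on $\sigma$, fix a boundary point $x$ and let unit vectors $p\ne n_x$ tend to $n_x$. The target differs from $x$, since $q=x$ would force $p=\xi=n_x$. Also $\alpha_\rho\ell^2\le H_x(p)\to H_x(n_x)=0$, so $\ell\to0$. Now (8) gives $H_x(p)/\ell^2=\|\xi\|\varphi(\ell)/\ell^2\to\alpha_\rho$. □

*Proof of Proposition 5.2.*

*(1) Modulus and positivity.* Let $o$ be the centre, so that $D=2\rho$. In nonpositive curvature, the point at parameter $\eta$ on a chord of length $\ell$ has squared distance at most $\rho^2-\eta(1-\eta)\ell^2$ from $o$. Its distance to the boundary is thus at least $\eta(1-\eta)\ell^2/D$. A diameter with $\eta\to0$ shows that $\alpha=1/D$ is sharp.

Let $x$ be a boundary point with inward unit normal $e$. By the hyperbolic law of cosines, a vector of length $\ell>0$ at angle $\vartheta$ to $e$ lies in $\operatorname{Log}_x\mathcal C$ exactly when
$$\cos\vartheta\ge\frac{\tanh(\ell/2)}{\tanh\rho}.\tag{9}$$
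By concavity of $\tanh$, the right side is at least $\ell/D$ for $\ell\le D$, and strictly larger for $0<\ell<D$. Applying this at the target in (8) gives, for every $x\in\mathcal C$ and unit $p$,
$$H_x(p)\ge\frac\ell{\sinh\ell}\cdot\frac{\ell^2}D.\tag{10}$$
In particular, $\theta_\rho>0$.

*(2) Strict inequality.* Suppose that $\sigma(\mathcal C)\ge1/D$. At a boundary point $x$, take a unit $e'\perp e$ and put
$$\psi(\chi):=H_x(e\cos\chi+e'\sin\chi).$$
This function is Lipschitz, $\psi(0)=D$, and $0<\psi<D$ on $(0,\pi/2]$. Where $\psi$ is differentiable, $\psi$ and $\psi'$ are two orthogonal components of the logarithm $v$ of a target. Hence
$$\psi^2+\psi'^2\le\|v\|^2\le D\psi.$$
It follows that $\arccos(2\psi/D-1)$ is $1$-Lipschitz on $[0,\pi/2]$. It vanishes at $0$, so $\psi(\pi/2)\ge D/2$.

On the other hand, (9) gives $\ell\sin\vartheta<\ell\sqrt{1-\ell^2/D^2}\le D/2$ for $0<\ell<D$, and $\ell\sin\vartheta=0$ for $\ell\in\{0,D\}$. Thus $\psi(\pi/2)<D/2$, a contradiction.

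*(3) Asymptotic upper bound.* Let $S:=\max_{\ell>0}\ell/\cosh(\ell/2)=1.325\ldots$. The maximizer $\ell_\circ$ satisfies $\ell_\circ\tanh(\ell_\circ/2)=2$. Since $\rho\theta_\rho=\sigma(\mathcal C)D^2/2$, we must show that $\sigma(\mathcal C)D^2\to S$.

At a boundary point, (9) implies $\ell\sin\vartheta\le\ell/\cosh(\ell/2)$. Fix $S'>S$ and take $p:=e'+(S'/D)e$. If $\ell$ is the distance to a target, comparison with the antipodal point gives
$$S'\le H_x(p)\le\frac\ell{\cosh(\ell/2)}+\frac{S'\ell}D.$$
Hence $\ell\ge D(1-S/S')\to\infty$. The same display then gives $\ell/D\to1$ and $H_x(p)\to S'$. Since $\|p\|\ge1$, we obtain $\limsup\sigma(\mathcal C)D^2\le S'$ for every $S'>S$.

*(4) Asymptotic lower bound.* We claim that every $x\in\mathcal C$, unit $p$, and target at distance $\ell$ satisfy either $H_x(p)\ge S-o(1)$ or $\ell\le\ell_1$. Here $\ell_1$ is an absolute constant, and $o(1)$ is uniform as $\rho\to\infty$. The claim suffices: in the first case use $\ell\le D$, and in the second (10) bounds $H_x(p)/\ell^2$ below by a constant times $1/D$.

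Put $r:=d(o,x)$. If $r\le\rho-2$, then $H_x(p)\ge2>S$. Otherwise let $e$ be the unit vector at $x$ pointing to $o$, and write $p=ce+se'$ with $s\ge0$ and a unit $e'\perp e$. Apply (9) to the concentric ball of radius $r$. It shows that $\operatorname{Log}_x\mathcal C$ contains a vector $ae+be'$ of length $\ell_\circ$, with $a=2/\tanh r\to2$ and $b\to S$. For large $\rho$ we have $1<b<a<3$.

If $c\ge0$, then $H_x(p)\ge(c+s)b\ge b=S-o(1)$.

If $c<0$, let $\vartheta$ be the angle between $e$ and the logarithm of the target. The law of cosines gives $\cosh\rho\ge\sinh r\,\sinh\ell\,(1-\cos\vartheta)$. For large $\rho$ this yields $1-\cos\vartheta\le8/\sinh\ell$. So there is an absolute $\ell_1$ such that $\ell>\ell_1$ implies $\ell\cos\vartheta\ge3$ and $\ell\sin\vartheta\le1$. The target's oracle value would then be at most $3c+s<ca+sb$, contradicting its optimality. Hence $\ell\le\ell_1$. □
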